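\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\RM}{\mathcal{R}}
\newcommand{\hPi}{\widehat\Pi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde O}

\title{Offline Learnability Suffices for Bandits with Infinitely Many\\ Stochastic and Adversarial Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bandits with long-term constraints when the constraints form an arbitrary, possibly infinite, class $\cH$ and the distribution of the costs changes arbitrarily between rounds. Primal-dual methods rely on a no-regret learner over $\cH$, and no such learner exists even for thresholds on a line. We show that offline learnability of $\cH$ is enough. With $K$ arms, $N$ policies and constraints of VC or pseudo-dimension $d$, we obtain regret $O(\sqrt{KT\log N})$ against any policy that is feasible in expectation at every round, and violation $\tO(\sqrt{dKT\log N})$ on all constraints at once. The algorithm needs no Slater's condition and accesses $\cH$ only through an offline oracle for the most violated constraint. For constant $K$ the violation is optimal up to logarithms. A second algorithm competes with all feasible mixed strategies in polynomial time, using one oracle call per round. It has $\tO(\sqrt{KT})$ regret under stochastic constraints, and under adversarial constraints it attains the optimal competitive ratio for the mixed Slater's parameter. For classes closed under shifts and sign changes, learning is possible exactly when the fat-shattering dimension is finite at every scale, whether or not the costs are i.i.d. Finally, we give a class on which our violation is $\tO(\sqrt T)$ while every method that learns through a Lagrangian has linear violation.
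\end{abstract}

\section{Introduction}

A decision maker pulls one of $K$ arms in each of $T$ rounds. She wants a large total reward, and must keep each member of a family of cumulative costs sublinear in $T$. This family is often infinite. Requiring that delays be stochastically dominated by those of a reference system imposes one constraint per threshold \cite{DR03}. Requiring fair treatment of every subgroup in a rich class imposes one constraint per subgroup \cite{KNRW18}. We ask which families can be enforced, and at what cost, by an algorithm that does not know whether the costs are stochastic or adversarial.

The study of bandits with $m$ long-term constraints began with knapsack constraints \cite{BKS18,ISSS22}. Most best-of-both-worlds guarantees for general constraints come from primal-dual methods \cite{CCMRG22,BCC24}, which need Slater's condition for $\sqrt T$ rates and depend polynomially on $m$. Bernasconi, Castiglioni, Celli and Fusco \cite{BCCF24} replaced the dual player with optimistic estimates of the feasible set. This gave bounds logarithmic in $m$ and removed Slater's condition in the stochastic setting. They keep one estimate for each arm and constraint, and their adversarial guarantee requires a single \emph{arm} whose realized costs are safe at every round. More recent work removes Slater's condition from primal-dual methods \cite{SV24,YLL26}, also for a noisy adversarial constraint \cite{Agg26}. These methods maintain a multiplier for each constraint.

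Two obstacles stand between these results and infinite classes. First, a dual player must learn $\cH$ online. For binary classes this requires finite Littlestone dimension \cite{BPS09}, which excludes thresholds. For $m$ constraints given by an optimization oracle it takes $\widetilde\Omega(\sqrt m)$ time in general \cite{HK16}. Second, the constraints cannot be merged into their maximum, as they can under exact full feedback. If two arms have cost vectors $(1,-1)$ and $(-1,1)$, their uniform mixture is feasible, yet the largest observed cost is always $1$. Noise has the same effect. With i.i.d.\ costs one can average before taking the maximum, but with changing costs the past average says nothing about the next round. Appendix~\ref{app:related} discusses other related work.

\subsection{Our contribution}

We show that the classes of constraints that can be enforced against an oblivious adversary are those that can be learned from i.i.d.\ samples. Let $D$ be the logarithm of the ordinary covering number of $\cH$. It is at most $\ln m$ for $m$ constraints, and $O(d\log KT)$ for pseudo-dimension $d$.

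Our main result (Theorem~\ref{th:main}) gives regret $O(\sqrt{KT\log N})$ and violation $\tO(\sqrt{DKT\log N})$ for any class of $N$ policies, provided that one of them is feasible in expectation at every round. The regret does not depend on $\cH$. Theorem~\ref{th:efficient} treats the continuum of mixed strategies in polynomial time, with regret $\tO(\sqrt{KT})$ and violation $\tO(K\sqrt{(D+K)T})$. It yields best-of-both-worlds guarantees without the safe arm assumed in \cite{BCCF24}. To our knowledge, these are the first $\sqrt T$ guarantees for noisy adversarial constraints that hold for classes of infinite Littlestone dimension, or that use only an offline oracle.

Section~\ref{sec:lower} contains three converses. The product $D\log N$ in the violation is necessary. Offline learnability is necessary for classes closed under shifts and sign changes. Lagrangian methods have linear violation on a class with $D=O(\log T)$, so the approach by moving sets of \cite{BCCF24} solves problems that the primal-dual template cannot.

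We do not determine the best dependence of the violation on $K$. In Theorem~\ref{th:efficient} it is worse than the $\sqrt K$ that \cite{BCCF24} obtains in its more restrictive setting.

\section{Model and Preliminaries}\label{sec:model}

Let $K,T\ge2$, write $[n]=\{1,\dots,n\}$, and let $\Delta_K$ be the set of distributions on $[K]$. The learner knows a set $\cZ$ of \emph{outcomes} and a class $\cH$ of \emph{constraints} $h:\cZ\to[-1,1]$.\footnote{As usual, we assume that the suprema over $\cH$ considered below are measurable.} Before the game, an adversary fixes arbitrary distributions $P_1,\dots,P_T$. Round $t$ proceeds as follows.
\begin{enumerate}
\item A \emph{scenario} $\omega_t=(c_t,z_{t,1},\dots,z_{t,K})\sim P_t$ is drawn independently of the past. It consists of a context and one outcome per arm.
\item The adversary picks rewards $f_t\in[0,1]^K$, knowing $\omega_t$ and the past. We write $\ell_t=1-f_t$.
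\item The learner sees $c_t$, picks $x_t\in\Delta_K$, draws $a_t\sim x_t$, and observes $f_t(a_t)$ and $z_t:=z_{t,a_t}$.
\end{enumerate}
The violation after $t$ rounds is
\[
V_t=\sup_{h\in\cH}\sum_{s\le t}h(z_s).
\]
The model of \cite{BCCF24} is the case without contexts in which $\cZ=[-1,1]^m$ and $\cH$ consists of the coordinate maps. Its stochastic setting has all $P_t$ equal, and its adversarial setting has every $P_t$ a point mass.

\paragraph{Benchmark}
A \emph{policy} $\pi$ maps contexts to $\Delta_K$. We write $\pi_t=\pi(c_t)$ and identify each $x\in\Delta_K$ with a constant policy. The expected costs of $\pi$ and the regret against $\pi$ are
\[
\bar g_t^h(\pi)=\E\sum_{a\in[K]}\pi_t(a)h(z_{t,a}),\qquad
R_T(\pi)=\sum_{t\le T}\big(\ip{\pi_t}{f_t}-f_t(a_t)\big).
\]
A policy is \emph{$\epsilon$-feasible} if $\bar g_t^h(\pi)\le\epsilon$ for all $t$ and $h$, and \emph{feasible} if it is $0$-feasible.

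\paragraph{Size of the class}
Fix a scale $\epsilon\in[1/T,1]$. Let $D\ge1$ be such that, on every list of $2KT$ outcomes, $\cH$ has an $\epsilon$-cover in the sup norm with at most $e^D$ elements. If $|\cH|=m\ge3$ we may take $D=\ln m$. If $\cH$ has pseudo-dimension $d\ge1$ we may take $\epsilon=1/T$ and $D=O(d\ln KT)$ \cite[Chapter 12]{AB99}. If the fat-shattering dimension of $\cH$ is finite at every scale, then $D=O(\ln^2KT)$ for each fixed $\epsilon$ \cite{ABCH97}. The notation $\tO$ hides factors polynomial in $\ln(KT/\delta)$ and $\ln\ln N$, where $\delta\in(0,1)$ is a confidence parameter.

\paragraph{Oracle}
Given outcomes $z_1,\dots,z_n$ and weights $w_i\ge0$, the \emph{offline oracle} returns an $h\in\cH$ that maximizes $\sum_iw_ih(z_i)$, together with the values $h(z_i)$. For example, in stochastic dominance an outcome is a pair $(y,y')$ of a delay and a reference delay, and $h_\theta(y,y')=\mathbf 1[y>\theta]-\mathbf 1[y'>\theta]$. Here $D=O(\ln KT)$, and the oracle amounts to sorting.

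\subsection{Best-Of-Both-Worlds Guarantees}\label{sec:bobw}

Regret against feasible policies covers both of the usual benchmarks. Consider the case without contexts. If all $P_t$ are equal, the best feasible $x\in\Delta_K$ is the stochastic benchmark of \cite{BCCF24}. In general, define the \emph{mixed} Slater's parameter
\[
\rho=\max_{x\in\Delta_K}\ \inf_{t,h}\big(-\bar g_t^h(x)\big).
\]
Assume $\rho\ge0$, let $x^\varnothing$ attain the maximum, and put $\alpha=\rho/(1+\rho)$. For every $x\in\Delta_K$, the strategy $(1-\alpha)x^\varnothing+\alpha x$ has expected costs at most $-(1-\alpha)\rho+\alpha=0$. It also earns at least $\alpha$ times the reward of $x$. Therefore
\begin{equation}\label{eq:alpha}
\alpha\text{-}R_T:=\alpha\max_{x\in\Delta_K}\sum_t\ip{x}{f_t}-\sum_tf_t(a_t)\ \le\ \max_{x\text{ feasible}}R_T(x).
\end{equation}
No larger fraction $\alpha$ is compatible with sublinear violation \cite{BCC24}.

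\section{Our Approach}

Let $\Pi$ be a class of $N\ge2$ policies. Following \cite{BCCF24}, Algorithm~\ref{alg:main} runs a regret minimizer $\RM$ on a moving estimate $\hPi_t$ of the feasible set. For parameters $\beta,\gamma>0$ and $b=2\gamma+3\epsilon$, it uses the implicit-exploration estimates \cite{Neu15}
\[
\hat\ell_t(\pi)=\frac{\pi_t(a_t)}{x_t(a_t)+\beta}\,\ell_t(a_t),\qquad
\hat g_t^h(\pi)=\frac{\pi_t(a_t)}{x_t(a_t)+\gamma}\big(1+h(z_t)\big)-1-b .
\]
The regret minimizer outputs distributions $q_t$ on $\Pi$. We set
\[
\bar q_t(\pi)=\max_{s\le t}q_s(\pi),\qquad D_1=D+\ln\frac{T(1+\log_2N)}{\delta}.
\]

\begin{algorithm}[ht]
\caption{}\label{alg:main}
\begin{algorithmic}[1]
\Require $\Pi$, $\beta$, $\gamma$, $D_1$
\State $\hPi_1\gets\Pi$
\For{$t=1,\dots,T$}
\State $q_t\gets\RM(\hPi_t)$ \Comment{if $\hPi_t$ is empty, reuse $q_{t-1}$}
\State Observe $c_t$, draw $a_t$ from $x_t=\sum_\pi q_t(\pi)\pi_t$, and pass $\hat\ell_t$ to $\RM$
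\State $\hPi_{t+1}\gets\big\{\pi\in\hPi_t:\ \sup_{h\in\cH}\sum_{s\le t}q_s(\pi)\hat g_s^h(\pi)\le 2D_1\bar q_t(\pi)/\gamma\big\}$\label{line:test}
\EndFor
\end{algorithmic}
\end{algorithm}

Line~\ref{line:test} splits the learner's cost among the policies in proportion to their use. It then tests each share against the worst constraint in hindsight, with one oracle call. The learner therefore never has to predict which constraint will matter.

To protect feasible policies from noise, each policy receives a tolerance proportional to the largest probability it has been given. The violation is governed by the sum of these tolerances, that is, by the \emph{footprint} $\sum_\pi\bar q_T(\pi)$. The footprint of an arbitrary sequence can be as large as $\min\{N,T\}$. So we need two ingredients:
\begin{enumerate}
\item[\bf i)] a regret minimizer on moving sets whose footprint is logarithmic in $N$ (Section~\ref{sec:rm});
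\item[\bf ii)] a proof that the test is valid with the offline complexity $D$, although its weights are chosen adaptively (Section~\ref{sec:sets}).
\end{enumerate}

\section{No-regret with a small footprint}\label{sec:rm}

Algorithm~\ref{alg:rm} is exponential weights with one change. Whenever the probability of a policy exceeds its previous record, its weight is divided by the ratio of the new record to the old one. No policy loses more than a factor $N$ in this way, while the logarithm of the total weight falls in proportion to the growth of the footprint. A large footprint thus certifies negative regret, and this pays for a restart with half the learning rate.

\begin{algorithm}[ht]
\caption{}\label{alg:rm}
\begin{algorithmic}[1]
\Require $\beta>0$
\For{epoch $k=0,1,2,\dots$}
\State $\eta\gets2^{-k}\beta$;\quad $W(\pi)\gets1/N$ and $M(\pi)\gets1/N$ for all $\pi\in\Pi$
\While{$\sum_\pi M(\pi)<1+4e\ln N$} \Comment{one round $t$ per iteration}
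\State Receive $\hPi_t$, output $q_t(\pi)\propto W(\pi)\mathbf 1[\pi\in\hPi_t]$, and receive $\hat\ell_t$
\State $M'\gets\max\{M,q_t\}$;\quad $W\gets We^{-\eta\hat\ell_t}M/M'$;\quad $M\gets M'$ \Comment{entrywise}
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:footprint}
Let $F=(\log_2T+2)(4e\ln N+2)$. For all nonempty sets $\hPi_1\supseteq\dots\supseteq\hPi_T$, all losses $\hat\ell_t\in[0,1/\beta]^\Pi$ and every $\pi^\star\in\hPi_T$, Algorithm~\ref{alg:rm} satisfies
\[
\sum_{t\le T}\big(\ip{q_t}{\hat\ell_t}-\hat\ell_t(\pi^\star)\big)\le\frac{2\ln N}{\beta}+\frac\beta2\sum_{t\le T}\ip{q_t}{\hat\ell_t^{\,2}}
\qquad\text{and}\qquad\sum_{\pi\in\Pi}\bar q_T(\pi)\le F.
\]
\end{lemma}

\section{How to test infinitely many constraints}\label{sec:sets}

Uniform bounds for martingales usually involve sequential covering numbers. Here the learner adapts only the weights and the arms, while the scenarios are independent. Ordinary covering numbers then suffice.

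\begin{lemma}\label{lem:uniform}
Consider any learner and a fixed policy $\pi$. Let $w_t\in[0,1]$ be weights such that $w_t$ is determined before $\omega_t$ is drawn. With probability at least $1-\delta$,
\[
\sum_{t\le T}w_t\big(\hat g_t^h(\pi)-\bar g_t^h(\pi)+\epsilon\big)\le\frac{D+\ln(1/\delta)}{\gamma}\qquad\forall h\in\cH.
\]
\end{lemma}

Taking weights proportional to $q_t(\pi)$ shows that the moving sets keep the benchmark.

\begin{corollary}\label{cor:survive}
If $\pi^\star\in\Pi$ is $\epsilon$-feasible, then $\pi^\star\in\hPi_T$ with probability at least $1-\delta$.
\end{corollary}

The sets are also small enough to control the violation. The bias of the estimates is measured by
\[
U(\gamma)=\sum_{t\le T}\frac{\gamma}{x_t(a_t)+\gamma},
\]
which is at most $\gamma KT+\ln(1/\delta)$ with probability $1-\delta$ (Lemma~\ref{lem:ix}).

\begin{lemma}\label{lem:violation}
If $\hPi_T\ne\emptyset$, then for all $t\le T$, $\pi\in\Pi$ and $h\in\cH$,
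\[
\sum_{s\le t}q_s(\pi)\hat g_s^h(\pi)\le\frac{4D_1\bar q_T(\pi)}{\gamma}
\qquad\text{and}\qquad V_t\le\frac{4D_1F}{\gamma}+bT+2U(\gamma).
\]
\end{lemma}

\section{Putting everything together}\label{sec:together}

We run Algorithm~\ref{alg:main} with Algorithm~\ref{alg:rm} as $\RM$, and with
\[
\beta=\sqrt{\frac{\ln(N/\delta)}{KT}},\qquad\gamma=\sqrt{\frac{FD_1}{KT}}.
\]

\begin{theorem}\label{th:main}
For all $P_1,\dots,P_T$ and every $\epsilon$-feasible $\pi^\star\in\Pi$, with probability at least $1-4\delta$,
\[
R_T(\pi^\star)\le5\sqrt{KT\ln(N/\delta)}\qquad\text{and}\qquad V_t\le9\sqrt{FD_1KT}+3\epsilon T\quad\forall t\in[T].
\]
The algorithm accesses $\cH$ only through at most $N$ oracle calls per round. If $\cH$ has pseudo-dimension $d$ and $\epsilon=1/T$, the violation is $\tO(\sqrt{dKT\ln N})$.
\end{theorem}

A competitive ratio follows as in Section~\ref{sec:bobw}. Suppose some policy in $\Pi$ has all expected costs at most $-\rho$. Run the algorithm on the at most $N^2(T+1)$ mixtures of two policies whose coefficients are multiples of $1/T$. Rounding $\alpha=\rho/(1+\rho)$ down to such a multiple preserves feasibility and loses at most one unit of reward. When $\Pi$ is the set of arms, this gives $\alpha$-regret $\tO(\sqrt{KT})$ and violation $\tO(\sqrt{DKT})+3\epsilon T$. These are the adversarial bounds of \cite{BCCF24} at time $T$, up to logarithms, with $D$ in place of $\ln m$.

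\subsection{Positive violation in the stochastic setting}

When all $P_t$ are equal, the same algorithm controls a violation that allows no cancellation between rounds or between policies. This quantity dominates the positive violation studied in \cite{BCCF24}.

\begin{theorem}\label{th:positive}
Suppose that $P_1=\dots=P_T$ and that $\Pi$ contains an $\epsilon$-feasible policy. With probability at least $1-3\delta$,
\[
\sum_{t\le T}\sum_{\pi\in\Pi}q_t(\pi)\Big[\sup_{h\in\cH}\bar g_1^h(\pi)\Big]^+\le11\sqrt{FD_1KT}+3\epsilon T.
\]
\end{theorem}

\section{How to compete with all mixed strategies efficiently}\label{sec:efficient}

We now drop contexts and compete with all of $\Delta_K$. Running Algorithm~\ref{alg:main} on a grid would take time exponential in $K$. Algorithm~\ref{alg:eff} instead keeps a log-concave density $p$ on a convex set $X\subseteq\Delta_K$, and freezes it for the duration of a \emph{phase}. Within a phase it runs gradient descent in a small ellipsoid around the mean of $p$.

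A phase ends for one of two reasons. If the losses have drifted, gradient descent has earned negative regret. If some constraint has been violated, the algorithm cuts a constant fraction of the mass from $X$. Both events lower the same potential, so there are only $\tO(K)$ phases.

We view $\hat\ell_t$ as a vector in $\R^K$, so that $\hat\ell_t(x)=\ip{\hat\ell_t}{x}$. Let $c_0\le1/8$ and $C_1\ge1$ be the universal constants of Lemma~\ref{lem:logconcave}. In this section the parameters are
\begin{gather*}
r=\frac{1}{2\ln(e(K+T)/c_0)},\qquad\tau=\frac{r}{16C_1},\qquad\nu=\frac r{4T},\qquad\kappa=\frac{\min\{r\tau,c_0\}}{2},\qquad\beta=\frac1{\sqrt{KT}},\\
J_0=\Big\lceil\frac{2K\ln T}{\kappa}\Big\rceil,\qquad J=J_0\Big(\log_2\frac T\beta+2\Big),\qquad D_2=D+(K+1)\ln(6KT)+\ln\frac1\delta,\\
\gamma=\min\Big\{1,\sqrt{JD_2/(KT)}\Big\},\qquad B=3D_2/\gamma .
\end{gather*}
Note that $r\le1/4$ and $J=O(K\ln^4KT)$. A \emph{frame} for $p$ is an affine bijection $\zeta\mapsto\mu+A\zeta$ from $\R^{K-1}$ to the affine hull of $\Delta_K$ such that, when $\mu+A\zeta\sim p$,
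\[
\|\E\zeta\|\le\nu\qquad\text{and}\qquad\|\E\zeta\zeta^\top-\mathrm{Id}\|_{\rm op}\le\nu.
\]

\begin{algorithm}[ht]
\caption{}\label{alg:eff}
\begin{algorithmic}[1]
\State $X\gets\Delta_K$
\For{epoch $k=0,1,2,\dots$}
\State $\eta\gets2^{-k}\tau/4$;\quad $L\gets0\in\R^K$
\For{phase $j=1,\dots,J_0$}
\State Compute a frame $(\mu,A)$ for the density $p(x)\propto e^{-\eta\ip Lx}$ on $X$;\quad $I\gets\emptyset$;\quad $u\gets0$
\Repeat \Comment{one round $t$ per iteration}
\State Add $t$ to $I$, set $u_t\gets u$, and draw $a_t$ from $x_t=\mu+Au_t$
\State $u\gets$ projection of $u_t-\frac{r}{2\sqrt{|I|}}A^\top\hat\ell_t$ on the Euclidean ball of radius $r$
\State Find $h$ maximizing $\sum_{s\in I}\hat g_s^h(x_s)$; raise an \emph{alarm} if this sum exceeds $B+1$
\Until{there is an alarm or $\eta\|A^\top\sum_{s\in I}\hat\ell_s\|\ge\tau$}
\State $L\gets L+\sum_{s\in I}\hat\ell_s$
\If{there was an alarm}
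\State $\Xi\gets\{\xi\in\R^{K-1}:\|\xi\|_\infty\le1/r\text{ and }|\ip\xi{u_s}|\le1\ \forall s\in I\}$
\State $X\gets\{x\in X:\sum_{s\in I}(1+\ip\xi{u_s})\,\hat g_s^h(x)\le B\ \ \forall\xi\in\Xi\}$\label{line:cut}
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The weights $1+\ip\xi{u_s}$ in line~\ref{line:cut} are needed because a violation may come entirely from correlation between the costs and the learner's movement. In that case the unweighted sum of the costs excludes no strategy. The next two lemmas show that the weighted cut is valid and deep.\footnote{If the computation of a frame fails, or if $x_t\notin\Delta_K$, the algorithm plays uniformly from then on and sets $u_t=0$.}

\begin{lemma}\label{lem:valid}
With probability at least $1-\delta$, line~\ref{line:cut} never removes an $\epsilon$-feasible strategy.
\end{lemma}

\begin{lemma}\label{lem:deep}
If $(\mu,A)$ is a frame for $p$, then line~\ref{line:cut} removes a set of $p$-measure at least $c_0$.
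\end{lemma}

\begin{theorem}\label{th:efficient}
Suppose that some $x\in\Delta_K$ is feasible. Algorithm~\ref{alg:eff} can be implemented with one oracle call per round and $\mathrm{poly}(K,T,\ln(1/\delta))$ further operations so that, with probability at least $1-5\delta$,
\[
\max_{x\text{ feasible}}R_T(x)=O\big(\sqrt{KT}\ln(KT/\delta)\big)
\quad\text{and}\quad
\max_{t\le T}V_t=O\big(K\sqrt{D_2T}\ln^2KT\big)+3\epsilon T .
\]
\end{theorem}

Combining the theorem with \eqref{eq:alpha} gives the following.

\begin{corollary}
Let $\cH$ have pseudo-dimension $d$, let $\epsilon=1/T$, and suppose that the mixed Slater's parameter satisfies $\rho\ge0$. With probability at least $1-5\delta$, Algorithm~\ref{alg:eff} has violation $\tO(K\sqrt{(d+K)T})$ and $\frac{\rho}{1+\rho}$-regret $\tO(\sqrt{KT})$. If the constraints are stochastic, it also has regret $\tO(\sqrt{KT})$ against the best strategy that is feasible in expectation, even when $\rho=0$. The algorithm knows neither $\rho$ nor the setting.
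\end{corollary}

\section{What cannot be improved}\label{sec:lower}

The complexities of $\Pi$ and $\cH$ are multiplied in Theorem~\ref{th:main}. This is unavoidable, even for a learner that ignores the rewards.

\begin{theorem}\label{th:lower}
Let $S\ge2$, $N=2^k$ and $T=kn$, with $k\ge1$ and $n\ge\ln(1+S/4)$. For $K=2$ there are $N$ policies and a class $\cH$ with $D\le\ln(4TS+1)$ at every scale such that every learner, in some environment with a feasible policy, has
\[
\E V_T\ge\tfrac14\sqrt{T\,\log_2N\,\ln(1+S/4)}.
\]
\end{theorem}

For $S\ge T$ this matches Theorem~\ref{th:main} up to a factor $O(\sqrt{\ln T})$.

We next characterize the classes that can be enforced. Some closure assumption is needed, since a class of nonpositive functions is harmless however large it is. Let $\cH^\pm$ be the class of maps $(z,s,y)\mapsto s\,(h(z)-y)/2$, for $h\in\cH$, on $\cZ\times\{\pm1\}\times[-1,1]$. Recall that $\cH$ has finite fat-shattering dimension at scale $\lambda>0$ if there is a bound on the length of lists $z_1,\dots,z_n$ with the following property: there are levels $y_i$ such that, for each $\sigma\in\{\pm1\}^n$, some $h_\sigma\in\cH$ satisfies $\sigma_i(h_\sigma(z_i)-y_i)\ge\lambda$ for all $i$.

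\begin{theorem}\label{th:char}
The following are equivalent.
\begin{enumerate}
\item[(i)] $\cH$ has finite fat-shattering dimension at every scale.
\item[(ii)] For every $K$ and every finite $\Pi$, some learner for the constraints $\cH^\pm$ has $\E R_T(\pi)\le o(T)$ and $\E V_T\le o(T)$, uniformly over environments and feasible $\pi\in\Pi$.
\item[(iii)] The same holds for two arms, the two pure strategies, fixed rewards and i.i.d.\ scenarios.
\end{enumerate}
\end{theorem}

Finally, we compare with the primal-dual template of \cite{ISSS22,CCMRG22,BCC24}. In a \emph{Lagrangian method}, a dual player starts round $t$ by choosing a finite nonnegative measure $\lambda_t$ on $\cH$, as an arbitrary randomized function of the past. A primal player chooses the arms. Its only feedback is $f_t(a_t)$ and the aggregated cost $\int h(z_t)\,d\lambda_t(h)$.

\begin{theorem}\label{th:separation}
For $K=2$ there is a class $\cH$ with $D\le\ln(4T+1)$ at every scale on which every Lagrangian method has $\E V_T\ge T/2$, for some deterministic sequence of scenarios with a feasible arm. On the same class, Algorithm~\ref{alg:main} has violation $\tO(\sqrt T)$ whenever an arm is feasible.
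\end{theorem}

The assumption that $P_1,\dots,P_T$ are fixed in advance cannot be dropped. If $P_t$ may depend on past outcomes, the violation can equal $T$ for a class with $D=O(\ln T)$ even though every cost has conditional mean zero. This is the known failure of adversarial laws of large numbers \cite{ABDMNY21}; an example is given in Appendix~\ref{app:lower}.

\begin{thebibliography}{99}\small
\bibitem{ALNS17} A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
\bibitem{Agg26} V. Aggarwal. Constrained online learning with noisy constraint values. arXiv:2609.06921, 2026.
\bibitem{ABCH97} N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. J. ACM, 1997.
\bibitem{ABDMNY21} N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. STOC, 2021.
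\bibitem{AB99} M. Anthony, P. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
\bibitem{ACFS02} P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
\bibitem{BKS18} A. Badanidiyuru, R. Kleinberg, A. Slivkins. Bandits with knapsacks. J. ACM, 2018.
\bibitem{BP65} R. Barlow, F. Proschan. \emph{Mathematical Theory of Reliability}. Wiley, 1965.
\bibitem{BPS09} S. Ben-David, D. P\'al, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
\bibitem{BCC24} M. Bernasconi, M. Castiglioni, A. Celli. No-regret is not enough! Bandits with general constraints through adaptive regret minimization. arXiv:2405.06575, 2024.
\bibitem{BCCF24} M. Bernasconi, M. Castiglioni, A. Celli, F. Fusco. Beyond primal-dual methods in bandits with stochastic and adversarial constraints. NeurIPS, 2024. arXiv:2405.16118.
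\bibitem{BV04} D. Bertsimas, S. Vempala. Solving convex programs by random walks. J. ACM, 2004.
\bibitem{BLE17} S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. STOC, 2017.
\bibitem{CW01} A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. Math. Res. Lett., 2001.
\bibitem{CCMRG22} M. Castiglioni, A. Celli, A. Marchesi, G. Romano, N. Gatti. A unifying framework for online optimization with long-term constraints. NeurIPS, 2022.
\bibitem{DR03} D. Dentcheva, A. Ruszczy\'nski. Optimization with stochastic dominance constraints. SIAM J. Optim., 2003.
\bibitem{Dud11} M. Dud\'ik, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin, T. Zhang. Efficient optimal learning for contextual bandits. UAI, 2011.
\bibitem{Haz16} E. Hazan. \emph{Introduction to Online Convex Optimization}. Found. Trends Optim., 2016.
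\bibitem{HK16} E. Hazan, T. Koren. The computational power of optimization in online learning. STOC, 2016.
\bibitem{ISSS22} N. Immorlica, K. A. Sankararaman, R. Schapire, A. Slivkins. Adversarial bandits with knapsacks. J. ACM, 2022.
\bibitem{KNRW18} M. Kearns, S. Neel, A. Roth, Z. S. Wu. Preventing fairness gerrymandering: auditing and learning for subgroup fairness. ICML, 2018.
\bibitem{LV06} L. Lov\'asz, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. FOCS, 2006.
\bibitem{LV07} L. Lov\'asz, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms, 2007.
\bibitem{Neu15} G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.
\bibitem{RST11} A. Rakhlin, K. Sridharan, A. Tewari. Online learning: stochastic, constrained, and smoothed adversaries. NeurIPS, 2011.
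\bibitem{SS26} D. Sarkar, A. Sinha. A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression. arXiv:2602.05019, 2026.
\bibitem{SV24} A. Sinha, R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. NeurIPS, 2024.
\bibitem{SY24} K. Sridharan, S. W. W. Yoo. Online learning with unknown constraints. arXiv:2403.04033, 2024.
\bibitem{SKCMG26} F. E. Stradi, K. Kalupahana, M. Castiglioni, A. Marchesi, N. Gatti. Truly adapting to adversarial constraints in constrained MABs. arXiv:2602.14543, 2026.
\bibitem{XFBJK23} T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.
\bibitem{YLL26} K. Yu, J. Lee, D. Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.
\end{thebibliography}

\appendix

\section{Further Related Works}\label{app:related}

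\paragraph{Changing constraints.}
Stradi et al.\ \cite{SKCMG26} also let the distributions of $m$ constraints change over time. They use a benchmark that is feasible on average, assume Slater's condition, and obtain bounds that grow with the distance from a stationary environment. Aggarwal \cite{Agg26} uses a benchmark like ours for one noisy convex constraint. He also shows that regret and positive violation cannot both be sublinear in that model when the constraint changes. Sarkar and Sinha \cite{SS26} treat constrained contextual bandits through regression. Sridharan and Yoo \cite{SY24} also work with a class of constraint functions, but there the class contains one unknown constraint to be learned. In our problem all members of the class must be enforced.

\paragraph{Techniques.}
The division into a regret minimizer and optimistic moving sets is from \cite{BCCF24}. Our estimates are those of Exp4 \cite{ACFS02} with implicit exploration \cite{Neu15}, and policy elimination appears in \cite{Dud11}. The footprint is the coverability coefficient \cite{XFBJK23} of the family $\{q_1,\dots,q_T\}$. Negative regret is used to pay for restarts or for changes of learning rate in \cite{BLE17,ALNS17}. Lemma~\ref{lem:uniform} uses symmetrization with a ghost sample; see \cite{RST11} for its sequential forms. Cutting-plane methods based on sampling are from \cite{BV04}.

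\section{Proofs omitted from Section~\ref{sec:rm}}

\begin{proof}[Proof of Lemma~\ref{lem:footprint}]
Consider a round $t$ of epoch $k$. For each policy, either $M'=M$ or $M'=q_t$. In both cases
\[
q_tM/M'=q_t-(M'-M).
\]
Since $0\le\eta\hat\ell_t\le1$, the update multiplies the total weight of $\hPi_t$ by
\[
\sum_\pi\big(q_t(\pi)-M'(\pi)+M(\pi)\big)e^{-\eta\hat\ell_t(\pi)}
\le1-\eta\ip{q_t}{\hat\ell_t}+\frac{\eta^2}2\ip{q_t}{\hat\ell_t^{\,2}}-\frac1e\sum_\pi\big(M'(\pi)-M(\pi)\big).
\]
Passing from $\hPi_t$ to $\hPi_{t+1}$ can only lower the total weight, which is at most $1$ when the epoch starts. At the end of the epoch the total weight is at least
\[
W(\pi^\star)=\frac1N\,e^{-\eta\sum_t\hat\ell_t(\pi^\star)}\,\frac{1/N}{M(\pi^\star)}\ge N^{-2}e^{-\eta\sum_t\hat\ell_t(\pi^\star)},
\]
where the sums run over the epoch. Put $r_t=\ip{q_t}{\hat\ell_t}-\frac\beta2\ip{q_t}{\hat\ell_t^{\,2}}-\hat\ell_t(\pi^\star)$. Take logarithms and use $\ln(1+y)\le y$ and $\eta\le\beta$. With the final value of $M$ in the epoch, we get
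\[
\sum_{t\text{ in epoch }k}r_t\le\frac{2^k}\beta\Big(2\ln N-\frac1e\Big(\sum_\pi M(\pi)-1\Big)\Big).
\]
The right side is always at most $2^{k+1}\ln N/\beta$. If the epoch is completed, it is at most $-2^{k+1}\ln N/\beta$. So if $k^\star$ is the last epoch,
\[
\sum_{t\le T}r_t\le\frac{2\ln N}\beta\Big(2^{k^\star}-\sum_{k<k^\star}2^k\Big)=\frac{2\ln N}\beta,
\]
which is the regret bound.

Next, $r_t\ge-1/\beta$ because $\beta\hat\ell_t\le1$. A completed epoch therefore has $2^{k+1}\ln N\le T$, and so $2^k\le T$. Hence there are at most $\log_2T+2$ epochs. One round raises $\sum_\pi M(\pi)$ by at most $1$, so every epoch ends with $\sum_\pi M(\pi)\le2+4e\ln N$. Finally, $\bar q_T(\pi)$ is at most the sum over epochs of the final values of $M(\pi)$.
\end{proof}

\section{Proofs omitted from Section~\ref{sec:sets}}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
For a scenario $\omega=(c,z_1,\dots,z_K)$ let $G^h(\omega)=\sum_a\pi(c)(a)\,h(z_a)$. Let $\omega_t'\sim P_t$ be ghost scenarios, independent of each other and of the game. Let $Y$ be the supremum over $h$ of the sum in the statement, and let
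\[
Y'=\sup_{h\in\cH}\sum_tw_t\big(\hat g_t^h(\pi)-G^h(\omega_t')+\epsilon\big).
\]
Conditionally on the game, $G^h(\omega_t')$ has mean $\bar g_t^h(\pi)$. Jensen's inequality gives $\E e^{\gamma Y}\le\E e^{\gamma Y'}$.

The game and the ghosts can also be generated as follows. At the outset, draw two independent scenarios from each $P_t$. In round $t$, after $w_t$ is determined, toss a fair coin to decide which of the two is $\omega_t$ and which is $\omega_t'$. Condition on all the pairs. They contain $2KT$ outcomes. Take an $\epsilon$-cover of $\cH$ on this list, add $\epsilon$ to each element, and clip to $[-1,1]$. This gives a set $\Phi$ of at most $e^D$ functions on the list, which does not depend on the coins. Every $h$ has some $\phi\in\Phi$ with $h\le\phi\le h+2\epsilon$ on the list. Since $b=2\gamma+3\epsilon$,
\[
Y'\le\max_{\phi\in\Phi}\sum_tw_tY_t^\phi,\qquad
Y_t^\phi=\frac{\pi_t(a_t)(1+\phi(z_t))}{x_t(a_t)+\gamma}-1-G^\phi(\omega_t')-2\gamma .
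\]

Fix $\phi$, condition also on the past, and put $\lambda=\gamma w_t\le\gamma$. Given the coin of round $t$, Lemma~\ref{lem:ix} with $y(a)=\pi_t(a)(1+\phi(z_{t,a}))$ gives
\[
\E_{a_t}\,e^{\lambda Y_t^\phi}\le\exp\Big(\lambda\big(G^\phi(\omega_t)-G^\phi(\omega_t')\big)-2\lambda\gamma\Big).
\]
The difference $G^\phi(\omega_t)-G^\phi(\omega'_t)$ has absolute value at most $2$, and it changes sign with the coin. The average over the coin is thus at most $\cosh(2\lambda)e^{-2\lambda\gamma}\le e^{2\lambda^2-2\lambda\gamma}\le1$. It follows that $\E\exp(\gamma\sum_tw_tY_t^\phi)\le1$ given the pairs. Summing over $\Phi$ yields $\E e^{\gamma Y}\le e^D$, and Markov's inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:survive}]
For each $t\le T$ and each integer $0\le j\le\log_2N$, apply Lemma~\ref{lem:uniform} to $\pi^\star$ with $w_s=\min\{1,2^jq_s(\pi^\star)\}\mathbf 1[s\le t]$. By a union bound and $\epsilon$-feasibility, with probability $1-\delta$ we have $\sum_sw_s\hat g_s^h(\pi^\star)\le D_1/\gamma$ for all $t$, $j$ and $h$.

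Fix $t$. Since $q_1$ is uniform, $\bar q_t(\pi^\star)\ge1/N$. So one of these $j$ satisfies $2^{-j-1}<\bar q_t(\pi^\star)\le2^{-j}$. For this $j$ we have $w_s=2^jq_s(\pi^\star)$ for all $s\le t$. Hence
\[
\sum_{s\le t}q_s(\pi^\star)\hat g_s^h(\pi^\star)\le2^{-j}D_1/\gamma\le2D_1\bar q_t(\pi^\star)/\gamma\qquad\forall h\in\cH,
\]
and $\pi^\star$ passes every test.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:violation}]
Let $t'\le t$ be the last round with $\pi\in\hPi_{t'}$. The rounds before $t'$ contribute at most $2D_1\bar q_T(\pi)/\gamma$, by line~\ref{line:test} of Algorithm~\ref{alg:main}. Round $t'$ contributes at most $2\bar q_T(\pi)/\gamma$. Later rounds have $q_s(\pi)=0$. As $D_1\ge1$, the first bound follows.

For the second bound, write $\hat g_s^h(x_s)$ for the estimate with $x_s$ in place of $\pi_s$. Then $\sum_\pi q_s(\pi)\hat g_s^h(\pi)=\hat g_s^h(x_s)$, and
\begin{equation}\label{eq:bias}
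\hat g_s^h(x_s)\ge h(z_s)-b-\frac{2\gamma}{x_s(a_s)+\gamma}.
\end{equation}
Sum the first bound over $\pi$ and apply Lemma~\ref{lem:footprint}.
\end{proof}

\section{Proofs omitted from Section~\ref{sec:together}}

If $\ln(1/\delta)>KT$, the bounds of both theorems exceed $T$ and hold trivially. So we may assume $\ln(1/\delta)\le\sqrt{KT\ln(1/\delta)}$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
With probability $1-4\delta$, we have $\pi^\star\in\hPi_T$ and the bounds of Lemma~\ref{lem:ix} on $U(\beta)$, $U(\gamma)$ and $\sum_t\hat\ell_t(\pi^\star)$ all hold. By the definitions of $x_t$ and $\hat\ell_t$,
\begin{equation}\label{eq:lossbias}
\ell_t(a_t)\le\frac{x_t(a_t)\ell_t(a_t)}{x_t(a_t)+\beta}+\frac\beta{x_t(a_t)+\beta},
\end{equation}
and the first term on the right equals $\ip{q_t}{\hat\ell_t}$. Also $\ip{q_t}{\hat\ell_t^{\,2}}\le1/(x_t(a_t)+\beta)$. Lemma~\ref{lem:footprint} now gives
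\[
R_T(\pi^\star)\le\frac{2\ln N+\ln(1/\delta)}\beta+\frac32\big(\beta KT+\ln(1/\delta)\big)\le5\sqrt{KT\ln(N/\delta)}.
\]
Since $K\ge2$, we have $bT\le\gamma KT+3\epsilon T$. The bound of Lemma~\ref{lem:violation} therefore satisfies
\begin{equation}\label{eq:vbound}
\frac{4D_1F}\gamma+bT+2U(\gamma)\le\frac{4D_1F}\gamma+3\gamma KT+2\ln\frac1\delta+3\epsilon T\le9\sqrt{FD_1KT}+3\epsilon T .
\end{equation}
The sum in line~\ref{line:test} is a constant plus a nonnegative combination of the values $h(z_s)$, so each test takes one oracle call.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:positive}]
Let $\Pi^+$ be the set of policies with $\sup_h\bar g_1^h(\pi)>0$. For each of them, fix $h_\pi$ attaining this supremum up to $1/T$. Define
\[
Y_t=\sum_{\pi\in\Pi^+}q_t(\pi)\frac{\pi_t(a_t)}{x_t(a_t)}\big(1+h_\pi(z_t)\big)\in[0,2].
\]
Given the past, $Y_t-q_t(\Pi^+)$ has mean $\sum_{\pi\in\Pi^+}q_t(\pi)\bar g_1^{h_\pi}(\pi)$. By the Azuma--Hoeffding inequality, with probability $1-\delta$ the quantity to be bounded is at most
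\[
1+\sqrt{2T\ln(1/\delta)}+\sum_t\big(Y_t-q_t(\Pi^+)\big).
\]
As in \eqref{eq:bias},
\[
Y_t-q_t(\Pi^+)\le\sum_{\pi\in\Pi^+}q_t(\pi)\hat g_t^{h_\pi}(\pi)+b+\frac{2\gamma}{x_t(a_t)+\gamma}.
\]
With probability $1-2\delta$ we have $\hPi_T\neq\emptyset$ and \eqref{eq:vbound}. The first bound of Lemma~\ref{lem:violation}, applied to each pair $(\pi,h_\pi)$, then shows that the sum over $t$ is at most the left side of \eqref{eq:vbound}. Each of the other two terms is at most $\sqrt{FD_1KT}$.
\end{proof}

\section{Proofs omitted from Section~\ref{sec:efficient}}

We first record a property of frames. Let $A_a$ be row $a$ of $A$. Under $p$, the coordinate $x(a)$ is nonnegative and log-concave. By Lemma~\ref{lem:logconcave}(a),
\[
\sqrt{1-\nu-\nu^2}\,\|A_a\|\le\sqrt{\operatorname{Var}x(a)}\le\E x(a)\le\mu(a)+\nu\|A_a\|.
\]
Since $\nu\le1/16$ and $\|u_t\|\le r\le1/4$, this gives
\begin{equation}\label{eq:rows}
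\|A_a\|\le2\mu(a)\qquad\text{and}\qquad x_t(a)\ge\mu(a)/2 .
\end{equation}
In particular $x_t\in\Delta_K$ and $\|A^\top\hat\ell_t\|\le4$. Note also that $b\le5$, because $\gamma,\epsilon\le1$.

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
Take a grid of $(6KT)^{K-1}$ points that approximates the cube $[-1/r,1/r]^{K-1}$ within $1/(6rKT)$ in the sup norm. For every grid point $\xi'$, interval $I\subseteq[T]$ and arm $a$, apply Lemma~\ref{lem:uniform} to the pure strategy $a$ with
\[
w_s=\tfrac12\min\big\{2,[1+\ip{\xi'}{u_s}]^+\big\}\,\mathbf 1[s\in I].
\]
There are at most $(6KT)^{K+1}$ such choices. Both $\hat g_s^h$ and $\bar g_s^h$ are affine on $\Delta_K$. So with probability $1-\delta$,
\[
\sum_{s\in I}w_s\hat g_s^h(x)\le D_2/\gamma\qquad\text{for all }\xi',\ I,\ h\text{ and all $\epsilon$-feasible }x.
\]
Now let $I$ be a phase that ends in an alarm, let $\xi\in\Xi$, and let $\xi'$ be the nearest grid point. For $s\in I$ we have $1+\ip\xi{u_s}\in[0,2]$, so this number differs from $2w_s$ by at most $|\ip{\xi-\xi'}{u_s}|\le1/(6T)$. Moreover $|\hat g_s^h(x)|\le6/\gamma$. Hence the sum in line~\ref{line:cut} is at most $2D_2/\gamma+1/\gamma\le B$.
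\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deep}]
Fix the data of the phase and the constraint $h$ that raised the alarm. In this proof the only randomness is $x=\mu+A\zeta\sim p$. Write $\hat g_s^h(\mu+A\zeta)=\alpha_s+\ip{\theta_s}\zeta$. By \eqref{eq:rows}, $|\alpha_s|\le6$ and $\|\theta_s\|\le8$. We test each point with its own coordinates as $\xi$, which leads to the quadratic polynomial
\[
Q(\zeta)=\sum_{s\in I}\big(1+\ip\zeta{u_s}\big)\big(\alpha_s+\ip{\theta_s}\zeta\big).
\]
By the definition of a frame,
\[
\E Q=\sum_{s\in I}\Big(\alpha_s+\theta_s^\top\E[\zeta\zeta^\top]u_s+\ip{\E\zeta}{\theta_s+\alpha_su_s}\Big)
\ge\sum_{s\in I}\big(\alpha_s+\ip{\theta_s}{u_s}\big)-12\nu T .
\]
The last sum equals $\sum_{s\in I}\hat g_s^h(x_s)>B+1$, and $12\nu T=3r\le1$. Thus $\E Q>B$, and Lemma~\ref{lem:logconcave}(b) gives $\Prob(Q>B)\ge2c_0$.

If $\zeta\notin\Xi$, then $|\ip\zeta v|>1/r$ for one of at most $K+T$ fixed unit vectors $v$. By Lemma~\ref{lem:logconcave}(c), this has probability at most $(K+T)e^{1-1/(2r)}=c_0$. So with probability at least $c_0$ we have both $\zeta\in\Xi$ and $Q(\zeta)>B$. In that case $x$ fails the condition in line~\ref{line:cut} for $\xi=\zeta$.
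\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:efficient}]
Let $x^\star$ be any feasible strategy. The simplex $X^\star=(1-\frac1T)x^\star+\frac1T\Delta_K$ consists of $\epsilon$-feasible strategies. On the event of Lemma~\ref{lem:valid}, it lies in $X$ throughout.

\emph{Implementation.} The set $X$ is the intersection of $\Delta_K$ with at most $T$ convex sets. Each of them has a separation oracle, given by a linear program over $\Xi$. Since $X\supseteq X^\star$, the ellipsoid method finds a point well inside $X$ in polynomial time. The logarithm of $p$ is linear on $X$, with polynomially bounded coefficients. Sampling and rounding for log-concave densities \cite{LV06,LV07} therefore produce a frame with probability $1-\delta/T$, in time $\mathrm{poly}(K,T,\ln(1/\delta))$.

With probability $1-5\delta$ all of the following hold: the event of Lemma~\ref{lem:valid}, the correctness of all frames, the bounds of Lemma~\ref{lem:ix} on $U(\beta)$ and $U(\gamma)$, and
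\begin{equation}\label{eq:arms}
\sum_t\hat\ell_t(a)\le\sum_t\ell_t(a)+\frac{\ln(K/\delta)}\beta\qquad\forall a\in[K].
\end{equation}
These events do not depend on $x^\star$, and we assume them from now on.

\emph{One phase.} Define the potential
\[
Z=\frac1{\operatorname{vol}\Delta_K}\int_Xe^{-\eta\ip Lx}\,dx.
\]
Consider a phase $I$, possibly interrupted by the end of the game. Let $Z,X$ and $Z',X'$ be the values before and after its updates, and put $\Lambda=\sum_{s\in I}\hat\ell_s$ and $v=A^\top\Lambda$. Online gradient descent with gradients of norm at most $4$, on a set of diameter $2r$, has regret at most $12r\sqrt{|I|}$ \cite[Theorem 3.1]{Haz16}. Hence
\begin{equation}\label{eq:ogd}
\sum_{s\in I}\ip{\hat\ell_s}{x_s}\le\ip\Lambda\mu-r\|v\|+12r\sqrt{|I|}.
\end{equation}
The stopping rule gives $\eta\|v\|\le\tau+4\eta\le2\tau\le1/8$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:logconcave}(c),
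\begin{align*}
\ln\frac{Z'}Z+\eta\ip\Lambda\mu
&=\ln\E\big[e^{-\eta\ip v\zeta}\,\mathbf 1[\mu+A\zeta\in X']\big]\\
&\le\tfrac12\ln p(X')+\nu\eta\|v\|+2C_1\eta^2\|v\|^2
\le\tfrac12\ln p(X')+\tfrac r2\eta\|v\|.
\end{align*}
Combining this with \eqref{eq:ogd}, we obtain
\begin{equation}\label{eq:phase}
\eta\Big(\sum_{s\in I}\ip{\hat\ell_s}{x_s}-12r\sqrt{|I|}\Big)\le\ln\frac Z{Z'}-\Big(\frac r2\eta\|v\|+\frac12\ln\frac1{p(X')}\Big).
\end{equation}
The last bracket is nonnegative. In a completed phase it is at least $\kappa$, since either $\eta\|v\|\ge\tau$ or, by Lemma~\ref{lem:deep}, $p(X')\le1-c_0$.

\emph{One epoch.} Let epoch $k$ have $n_k$ rounds and learning rate $\eta_k$. It starts with $Z\le1$. At its end, every $x\in X^\star$ satisfies $\ip Lx\le\ip L{x^\star}+n_k/(\beta T)$. The relative volume of $X^\star$ is $T^{-(K-1)}$, so the epoch ends with
\[
\ln Z\ge-K\ln T-\eta_k\Big(\ip L{x^\star}+\frac{n_k}{\beta T}\Big).
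\]
Define
\[
E_k=\sum_{s\text{ in epoch }k}\ip{\hat\ell_s}{x_s-x^\star}-\frac{n_k}{\beta T}-12r\sum_{I\text{ in epoch }k}\sqrt{|I|}.
\]
Summing \eqref{eq:phase} over the phases gives $E_k\le K\ln T/\eta_k$. If the epoch is completed, it gives $E_k\le-K\ln T/\eta_k$, because $J_0\kappa\ge2K\ln T$. As in Lemma~\ref{lem:footprint}, it follows that
\[
\sum_kE_k\le\frac{K\ln T}{\eta_0}=\frac{4K\ln T}\tau .
\]
On the other hand, $E_k\ge-T/\beta-1/\beta-3T\ge-5T/\beta$. Since $4K\ln T/\tau\ge5$, a completed epoch has $2^k\le T/\beta$. The total number of phases is therefore at most $J$.

\emph{Regret.} By the Cauchy--Schwarz inequality, $\sum_I\sqrt{|I|}\le\sqrt{JT}$. Together with \eqref{eq:lossbias} and \eqref{eq:arms}, the bound on $\sum_kE_k$ gives
\[
R_T(x^\star)\le\frac{4K\ln T}\tau+12r\sqrt{JT}+\frac{1+\ln(K/\delta)}\beta+\beta KT+\ln\frac1\delta .
\]
We have $r^2J=O(K\ln^2KT)$, so the right side is $O(\sqrt{KT}\ln(KT/\delta)+K\ln^2KT)$. If $K\ln^2KT\le T$, the first term dominates. Otherwise the claimed bound follows from $R_T\le T$.

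\emph{Violation.} Each round has $\hat g_s^h(x_s)\le1$. So for every $h$, the sum of $\hat g_s^h(x_s)$ over any prefix of a phase is at most $B+2$. By \eqref{eq:bias},
\[
V_t\le J(B+2)+bT+2U(\gamma).
\]
If $\gamma<1$, this is $O(\sqrt{JD_2KT})+3\epsilon T$. If $\gamma=1$, then $\sqrt{JD_2KT}\ge T\ge V_t$. The claim follows from $J=O(K\ln^4KT)$.
\end{proof}

\section{Proofs omitted from Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
An outcome is a pair $(v,y)$, where $v$ is a word over $[S]$ of length less than $k$ and $y\in\{\pm1\}^S$. For $\theta\in[S]^k$, let
\[
h_\theta(v,y)=y(\theta_{|v|+1})\cdot\mathbf 1[v\text{ is a prefix of }\theta].
\]
On a list of outcomes, $h_\theta$ is determined by the longest listed word that is a prefix of $\theta$, if there is one, and by the next letter of $\theta$. On $4T$ outcomes there are thus at most $4TS+1$ distinct restrictions.

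Split time into $k$ blocks of $n$ rounds. The context is the index of the block, the policies are the $2^k$ maps from blocks to arms, and all rewards are zero. Draw $\theta\in[S]^k$ and $\sigma\in\{1,2\}^k$ uniformly and independently. In block $j$, both arms have the word $(\theta_1,\dots,\theta_{j-1})$. All signs are independent and unbiased, except that coordinate $\theta_j$ of arm $\sigma_j$ has mean
\[
\lambda=\sqrt{\ln(1+S/4)/n}\le1.
\]
The policy that avoids arm $\sigma_j$ in each block $j$ is feasible. Moreover, $\E V_T\ge\E\sum_th_\theta(z_t)$, which equals $\lambda$ times the expected number of pulls of the arms $\sigma_j$ in their blocks.

Fix $j$, and condition on the earlier blocks and on the learner's random seed. Let $\mathbb Q_a$ be the law of the sign vectors of block $j$ given $\sigma_j=a$, averaged over $\theta_j$. Let $\mathbb Q_0$ be their law when all signs are unbiased. If $y_1,\dots,y_n$ are the sign vectors of arm $a$, then
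\[
\frac{d\mathbb Q_a}{d\mathbb Q_0}=\frac1S\sum_{i\in[S]}\prod_{s\le n}\big(1+\lambda y_s(i)\big),\qquad
\chi^2(\mathbb Q_a\|\mathbb Q_0)=\frac{(1+\lambda^2)^n-1}S\le\frac14 .
\]
The total variation distance between $\mathbb Q_a$ and $\mathbb Q_0$ is therefore at most $1/4$. Let $n_a$ be the number of pulls of arm $a$ in the block. Then
\[
\frac12\sum_a\E_{\mathbb Q_a}n_a\ge\frac12\sum_a\E_{\mathbb Q_0}n_a-\frac n4=\frac n4.
\]
So $\E V_T\ge\lambda kn/4$ on average over $(\theta,\sigma)$, and hence for some fixed $(\theta,\sigma)$. This is the stated bound.
\end{proof}

The same class, with $S=2$ and $k=T$, shows why $P_t$ may not depend on the past. Give both arms the outcome $(v_t,(s_t,-s_t))$, where $s_t$ is a fair sign and $v_1$ is the empty word. Let $v_{t+1}$ extend $v_t$ by the letter whose sign was $+1$. Every cost has conditional mean zero, and $V_T=T$.

\begin{proof}[Proof of Theorem~\ref{th:char}]
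Assume (i). An $\epsilon$-cover of $\cH$ induces an $\epsilon$-cover of $\cH^\pm$, so $D=O(\ln^2KT)$ for each fixed $\epsilon$. Theorem~\ref{th:main} with $\delta=1/T$ gives expected regret at most $o(T)$ and expected violation at most $3\epsilon T+o(T)$. Letting $\epsilon$ tend to zero slowly with $T$ proves (ii). Clearly (ii) implies (iii).

Suppose that (i) fails at scale $\lambda$. Take $n=2T^2$ shattered points $z_i$ with levels $y_i$. Arm $1$ has reward $1$ and arm $2$ has reward $0$. Independently for each arm and round, the outcome is $(z_i,s,y_i)$ with $i$ uniform in $[n]$. In the \emph{null} environment, $s$ is a fresh fair sign for both arms. In environment $\sigma\in\{\pm1\}^n$, arm $1$ has $s=\sigma_i$ instead. Arm $2$ is feasible in all these environments, and arm $1$ is feasible in the null one.

A learner as in (iii) pulls arm $1$ at least $T-o(T)$ times in expectation in the null environment. Now draw $\sigma$ uniformly. Until an observed index repeats, the observations have the same law as in the null environment. A repetition has probability at most $T^2/(2n)=1/4$. So for some $\sigma$, arm $1$ is pulled at least $3T/4-o(T)$ times in expectation. The constraint given by $h_\sigma$ has mean at least $\lambda/2$ on arm $1$ and mean zero on arm $2$. Hence $\E V_T\ge3\lambda T/8-o(T)$, which contradicts (iii).
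\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:separation}]
An outcome is a pair $(v,y)$, where $v$ is a word over $[0,1]$ of length at most $T$ and $y\in\{0,1\}$. For $\theta\in[0,1]^T$, let $h_\theta(v,y)=y\cdot\mathbf 1[v\text{ is a prefix of }\theta]$. Measures on $\cH$ are Borel measures on $[0,1]^T$. On a list of outcomes, $h_\theta$ is determined by the longest listed prefix of $\theta$. This gives at most $4T+1$ restrictions to $4T$ outcomes.

Draw $\theta^\star\in[0,1]^T$ and $\sigma\in\{1,2\}$ uniformly and independently. Let all rewards be zero, and set
\[
z_{t,a}=\big((\theta_1^\star,\dots,\theta_t^\star),\ \mathbf 1[a=\sigma]\big).
\]
The arm other than $\sigma$ is feasible, and $V_T$ is the number of pulls of $\sigma$.

The $t$-th marginal of $\lambda_t$ has countably many atoms, while $\theta_t^\star$ is uniform and independent of $\lambda_t$. So almost surely $\lambda_t(\{\theta:\theta_t=\theta^\star_t\})=0$, and the aggregated cost is zero in every round. The arms chosen by the primal player are then independent of $\sigma$. Thus $\E V_T=T/2$ on average, and $\E V_T\ge T/2$ for some fixed $(\theta^\star,\sigma)$. The last claim is Theorem~\ref{th:main} with $N=2$ and $\epsilon=1/T$.
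\end{proof}

\section{Further technical lemmas}

The first lemma is the implicit-exploration argument of Neu \cite{Neu15}.

\begin{lemma}\label{lem:ix}
Let $x\in\Delta_K$, $y\in[0,2]^K$, $\gamma>0$ and $0\le\lambda\le\gamma$. Then
\[
\E_{a\sim x}\exp\Big(\frac{\lambda y(a)}{x(a)+\gamma}\Big)\le\exp\Big(\lambda\sum_ay(a)\Big).
\]
Consequently, for any learner, any $\beta,\gamma>0$ and any fixed policy $\pi$, each of the following holds with probability at least $1-\delta$:
\[
U(\gamma)\le\gamma KT+\ln\frac1\delta,\qquad\sum_t\hat\ell_t(\pi)\le\sum_t\ip{\pi_t}{\ell_t}+\frac{\ln(1/\delta)}\beta .
\]
\end{lemma}

\begin{proof}
For $x(a)>0$ put $v=\lambda y(a)/x(a)$. Since $\gamma\ge\lambda y(a)/2$, the exponent is at most $v/(1+v/2)\le\ln(1+v)$. The expectation is therefore at most $1+\lambda\sum_ay(a)$.

For the bound on $U(\gamma)$, apply this in every round with $y\equiv1$ and $\lambda=\gamma$. For the bound on the losses, apply it with $y(a)=\pi_t(a)\ell_t(a)$ and with $\beta$ in place of both $\lambda$ and $\gamma$. Each case gives a nonnegative supermartingale that starts at $1$, and Markov's inequality applies.
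\end{proof}

\begin{lemma}\label{lem:logconcave}
There are universal constants $0<c_0\le1/8$ and $C_1\ge1$ with the following properties.
\begin{enumerate}
\item[(a)] A nonnegative log-concave random variable $Y$ has $\operatorname{Var}Y\le(\E Y)^2$.
\item[(b)] If $\zeta$ is a log-concave random vector and $Q$ is a polynomial of degree at most $2$, then $\Prob(Q(\zeta)\ge\E Q(\zeta))\ge2c_0$.
\item[(c)] Let $\zeta$ be log-concave with $\|\E\zeta\|\le\nu$ and $\|\E\zeta\zeta^\top\|_{\rm op}\le4$. Then $\Prob(|\ip\zeta v|>s)\le e^{1-s/2}$ for all unit vectors $v$ and all $s\ge0$. Moreover, $\ln\E e^{\ip\theta\zeta}\le\nu\|\theta\|+C_1\|\theta\|^2$ whenever $\|\theta\|\le1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is classical. Log-concave densities have increasing failure rate, and nonnegative variables with increasing failure rate have coefficient of variation at most $1$ \cite{BP65}.

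For (b), there is a universal $C\ge1$ such that $\E Y^2\le C(\E|Y|)^2$ for every polynomial $Y$ of degree at most $2$ in a log-concave vector \cite{CW01}. Take $Y=Q-\E Q$. Then
\[
\E|Y|=2\E Y^+\le2\sqrt{\E Y^2\,\Prob(Y>0)}\le2\sqrt{C\,\Prob(Y>0)}\ \E|Y|.
\]
So either $Y=0$ almost surely or $\Prob(Y>0)\ge1/(4C)$. Set $c_0=1/(8C)$.

For (c), a real log-concave variable $Y$ with $\E Y^2\le1$ satisfies $\Prob(|Y|>s)\le e^{1-s}$ \cite[Section 5]{LV07}. Applying this to $\ip\zeta v/2$ gives the tail bound. The tail bound implies $\E[\ip\zeta v^2e^{|\ip\zeta v|/4}]\le2C_1$ for a universal $C_1\ge1$. The last claim then follows from $e^y\le1+y+\frac12y^2e^{|y|}$.
\end{proof}

\end{document}
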